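\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\erf}{erf}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large Random graph states, maximal flow\\[2pt] and quantum designs beyond the birthday bound}
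\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A random graph state has a maximally entangled pair of dimension $N$ on each bond of a graph and an independent Haar unitary at each vertex. We ask how many copies are needed to tell it from a structureless random state. For every connected graph with $k$ vertices and edge connectivity $\lambda$, the $t$-copy averages of the two ensembles are within trace distance $30kt/N^\lambda$. For a fixed graph, $N\to\infty$ and $t\sim cN^\lambda$, the distance tends to $\erf(c\sqrt\kappa/4)$. Here $\kappa$ counts the minimum cuts, omitting those in which exactly one side is a single loopless vertex. Thus $N^\lambda$ is the exact threshold whenever $\kappa>0$. A bound linear in $t$, with a constant depending on $k$, holds for the local unitary orbit of any $k$-partite state. It involves R\'enyi entropies of order $k+1$, and no order below $k$ suffices. Finally, every connected circuit of $k$ independent Haar gates on qudits of dimension $N$ is within $4(k-1)t/N$ of a Haar unitary for algorithms making $t$ adaptive forward calls. This replaces the birthday term $t^2/N$ in the operational form of the gluing lemma by the optimal $t/N$.
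\end{abstract}

\section{Introduction}

The usual model of a generic quantum state is a uniformly distributed unit vector. Its entanglement has been studied since the work of Page \cite{Page}, and we refer to it as the {\sl Page ensemble}. This model pays no attention to how the parts of a system are connected.

Collins, Nechita and \.Zyczkowski \cite{CNZ} introduced ensembles which do. In a {\sl random graph state}, the bonds of a graph carry maximally entangled pairs and the vertices apply independent random unitaries. They showed that the entanglement of such a state is governed by a maximal flow problem, and that its marginals have spectral laws which never occur in the Page ensemble. The same mechanism underlies the area law of \cite{CNZ2} and the theory of random tensor networks \cite{HNQ,FLN}.

These results show that the graph leaves a mark on the state. They do not say how hard the mark is to observe. An experimenter who receives $t$ copies of one sample, and may measure them jointly, has access to the $t$-th moment of the ensemble and to nothing else. If this moment is close to that of the Page ensemble, the ensemble is called an approximate {\sl $t$-design}. We wish to know up to which $t$ a graph produces one.

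The question belongs to the problem of {\sl gluing} small random objects into a large one. The gluing lemma of Schuster, Haferkamp and Huang \cite{SHH} states that two Haar unitaries overlapping on a system of dimension $N$ form a unitary $t$-design with relative error $O(t^2/N)$; see also \cite{LL}. It is the basis of the construction of designs and pseudorandom unitaries in very low depth. Other forms appear in \cite{MH,CSBH}. All the versions known to us stop at the {\sl birthday bound} $t\sim\sqrt N$, at which two copies are likely to take the same value on the overlap. They also treat overlaps one at a time, and so say nothing about a well connected graph whose individual bonds are small.

For states, Lee, Kwon and Cho \cite{LKC} showed that local random unitaries turn an entangled state into a design, for two parties and for some multipartite families. They identified the second R\'enyi entropy as the quantity which fixes the error at a given $t$. Design properties of random matrix product states were examined in \cite{LDT}. For a graph with two vertices the problem reduces to testing the spectrum of one marginal. There the order of the threshold follows from work of Childs, Harrow and Wocjan \cite{CHW} and of O'Donnell and Wright \cite{OW}. With three or more parties the spectra of the marginals no longer determine the ensemble.

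The aim of this paper is to treat an arbitrary connected graph. Let $\lambda$ be the smallest of the maximal flows between two of its $k$ vertices. We prove that the trace distance from the Page ensemble is at most $30kt/N^\lambda$. For a fixed graph and $t\sim cN^\lambda$ we compute its limit as $N\to\infty$, which is
\[
\erf\big(c\sqrt\kappa/4\big).
\]
The number $\kappa$ counts the minimum cuts across which the purities of the two ensembles differ at leading order. It is positive, for instance, when every vertex has a loop, and then the transition is completely described. When $\kappa=0$ we prove only that the transition lies beyond the scale $N^\lambda$.

We extend the result in two directions. First, the product of bonds may be replaced by any $k$-partite pure state, which covers the non-maximally entangled bonds and the GHZ states proposed at the end of \cite{CNZ}. The bound is then expressed by R\'enyi entropies of order $k+1$. For three or more parties the second R\'enyi entropy does not determine the threshold. Second, we prove a gluing lemma for unitaries with error $4t/N$, when the overlap and the two remaining parts all have dimension at least $N$. It holds against adaptive algorithms, and its dependence on $t/N$ is optimal. Throughout, the error is the advantage of the best experiment. We do not improve the stronger relative-error statement of \cite{SHH}, and we do not allow calls to the inverse unitary.

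The argument starts by expressing the trace distance in the algebra of a product of symmetric groups. A second moment in this algebra squares every bond dimension, which is the reason why the birthday bound disappears. It leaves a sum over permutations of about $N^\lambda$ points, far outside the range of the usual Weingarten asymptotics. We control this sum by combining cuts with a packing of spanning trees.

Section \ref{sec:def} fixes the definitions and Section \ref{sec:tools} develops the tools. The main result is proved in Section \ref{sec:main}. Section \ref{sec:appl} contains examples and the extensions to arbitrary states and to circuits. Open questions are collected in Section \ref{sec:concl}.

\section{Graph states, Page states and their copies}\label{sec:def}

Consider $k\geq2$ parties with Hilbert spaces $W_v$ of dimensions $n_v\geq2$. Put $\cH=\bigotimes_vW_v$, $D=\dim\cH$ and $n_S=\prod_{v\in S}n_v$. For a random unit vector $\Psi\in\cH$ let
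\[
\rho^{(t)}=\E\,\ketbra\Psi\Psi^{\otimes t},\qquad
\Delta_t=\tfrac12\tn{\rho^{(t)}-\rho_0^{(t)}},
\]
where the subscript $0$ denotes the Page ensemble on $\cH$. Thus $\rho_0^{(t)}$ is the normalized projection onto the symmetric subspace. Copies can be discarded, so $\Delta_t$ is non-decreasing in $t$.

Let $\Gamma$ be a connected graph on the parties, with loops and multiple bonds allowed. A bond $e$ carries a maximally entangled state $\Phi_e^+$ of two subsystems of dimension $D_e\geq2$. The space $W_v$ is the product of the subsystems located at $v$. The random graph state of \cite{CNZ} is
\[
\Psi_\Gamma=\Big(\bigotimes_vU_v\Big)\bigotimes_e\Phi_e^+ ,
\]
with independent Haar unitaries $U_v$ on $W_v$.

A {\sl cut} is a non-empty set $S$ of vertices which does not contain the vertex $1$, so that each bipartition is counted once. Its {\sl sides} are $S$ and $S^c$, and $\partial S$ is the set of bonds between them. We put
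\[
\lambda=\min_S|\partial S|,\qquad \Lambda=\min_S\prod_{e\in\partial S}D_e .
\]
By the max-flow min-cut theorem, $\lambda$ is the smallest maximal flow between two vertices. Clearly $n_v\geq\Lambda$ for every $v$. In asymptotic statements $D_e=d_eN$ with fixed positive integers $d_e$, so that $\Lambda\geq N^\lambda$.

Each side of a minimum cut is connected, since otherwise one of its components would have a smaller boundary. Such a side contains no bond exactly when it is a single vertex without loops. We then call it {\sl bare}.

\begin{definition}
A cut with $|\partial S|=\lambda$ is \emph{hidden} if exactly one of its sides is bare, and \emph{visible} otherwise. We set
\[
\kappa=\sum_{S\ \mathrm{visible}}\ \prod_{e\in\partial S}d_e^{-2}.
\]
\end{definition}

When all $d_e=1$, this is the number of visible cuts. The marginal of a bare vertex is maximally mixed. If the other side is much larger, the same is nearly true in the Page ensemble, which explains the terminology.

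\section{Algebraic and combinatorial tools}\label{sec:tools}

\subsection{From copies to the group algebra}

For $\sigma\in\cS_t$ let $|\sigma|$ be $t$ minus the number of cycles. The group $G=\cS_t^k$ acts on $\cH^{\otimes t}$ by a representation $R$, in which $g_v$ permutes the copies of $W_v$. Let
\[
G_1=\{g\in G:g_1=\id\},\qquad \Sigma=\sum_{\pi\in\cS_t}(\pi,\dots,\pi)\in\C[G].
\]
The coefficient of the identity is a tracial state $\tau$ on $\C[G]$. We write $\|a\|_r=\tau(|a|^r)^{1/r}$. In particular $\|a\|_2^2$ is the sum of the squared moduli of the coefficients of $a$, and $\|a\|_1\leq\|a\|_2$.

To an ensemble we attach
\[
\phi(g)=\Tr\big(\rho^{(t)}R(g)\big),\qquad M=\sum_{g\in G_1}\phi(g)\,g^{-1}.
\]
For $a\in\C[G_1]$ one has $\tau(Ma)=\Tr(\rho^{(t)}R(a))$. Hence $M\geq0$ and $\tau(M)=1$.

\begin{lemma}\label{lem:alg}
If two ensembles on $\cH$ are invariant under local unitaries, then
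$\tn{\rho^{(t)}-\rho'^{(t)}}=\|\Sigma(M-M')\|_1=\|M-M'\|_1$.
\end{lemma}

\begin{proof}
The function $\phi$ is unchanged when $g$ is multiplied on either side by $(\pi,\dots,\pi)$. Therefore $\sum_{g\in G}\phi(g)g^{-1}=\Sigma M$, and $M$ commutes with $\Sigma$. By Schur--Weyl duality $\rho^{(t)}-\rho'^{(t)}$ belongs to $R(\C[G])$, and $R$ maps the unit ball of the $C^*$-algebra $\C[G]$ onto the unit ball of its image. The trace norm is thus the supremum of $|\tau(\Sigma(M-M')a)|$ over contractions $a$, which gives the first equality. Since $\Sigma\geq0$, we have $|\Sigma(M-M')|=\Sigma|M-M'|$. The second equality follows because $\tau(\Sigma a)=\tau(a)$ for $a\in\C[G_1]$.
\end{proof}

The {\sl support} of $g$ is the set of points moved by at least one $g_v$. We denote its size by $s(g)$. Contracting the bonds of a graph state gives
\begin{equation}\label{eq:phi}
\phi_\Gamma(g)=\prod_{e=uv}D_e^{-|g_u^{-1}g_v|}.
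\end{equation}
For the Page ensemble we first discard the copies outside the support $I$ of $g$. With $s=|I|$ this gives
\begin{equation}\label{eq:phi0}
\phi_0(g)=\frac{D^s}{D(D+1)\cdots(D+s-1)}\sum_{\pi\in\cS_I}\prod_vn_v^{-|\pi^{-1}g_v|}.
\end{equation}
The corresponding elements of the group algebra are called $M_\Gamma$ and $M_0$.

\subsection{Permutations and cuts}

A {\sl network} is a connected graph with $n\geq2$ vertices, one of them labelled $1$, and with capacities $w_e>0$. A {\sl configuration} assigns a permutation $g_v\in\cS_t$ to each vertex, with $g_1=\id$. Its energy is
\[
\cE(g)=\sum_{e=uv}w_e\,|g_u^{-1}g_v| .
\]
For a cut $S$, let $(ij)_S$ be the configuration equal to the transposition $(ij)$ on $S$ and to the identity elsewhere. A configuration is {\sl simple} if it is a product $(i_1j_1)_{S_1}\cdots(i_aj_a)_{S_a}$ with disjoint pairs of indices.

\begin{lemma}\label{lem:cut}
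Let $\mu$ be the minimum capacity of a cut. Then $\cE(g)\geq s(g)\mu/2$, and equality forces $g$ to be simple.
\end{lemma}

\begin{proof}
A permutation which moves $r$ points has length at least $r/2$, with equality only if its square is the identity. For $i$ in the support, $S_i=\{v:g_v(i)\neq i\}$ is a cut, and $g_u^{-1}g_v$ moves $i$ for every $uv\in\partial S_i$. Summing over $i$ proves the inequality.

Suppose that equality holds. Then $(g_u^{-1}g_v)^2=\id$ on every bond, each $S_i$ has capacity $\mu$, and $g_u(i)=g_v(i)$ on every bond outside $\partial S_i$. The set $S_i$ is connected, so $g_v(i)$ takes one value $f(i)\neq i$ on it. If $v\in S_i$, then $g_v$ also moves $f(i)$, so $S_i\subseteq S_{f(i)}$. The cycle of $g_v$ through $i$ is therefore $(i,f(i),f^2(i),\dots)$. Going once around it shows that all its points have the same set $S_i$. For a bond $uv$ with $u\notin S_i$ and $v\in S_i$, the permutation $g_u^{-1}g_v$ contains this cycle, which must have length two.
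\end{proof}

\subsection{Permutations and spanning trees}

Lemma \ref{lem:cut} bounds each weight $e^{-\cE(g)}$, but up to $(s!)^{n-1}$ configurations have a given support of size $s$. To sum them we use the fractional form of the theorem of Nash-Williams and Tutte \cite{NW,Tu}. It provides non-negative weights on the spanning trees of a network, such that the trees containing a bond $e$ weigh at most $w_e$ together, and the total weight is
\[
\min_{\Pi}\frac{w(\Pi)}{|\Pi|-1}.
\]
Here $\Pi$ runs over the partitions of the vertices into at least two blocks, and $w(\Pi)$ is the capacity of the bonds joining different blocks. Since $w(\Pi)\geq|\Pi|\mu/2$, the total weight is at least $\frac{n}{n-1}\cdot\frac\mu2$.

\begin{lemma}\label{lem:tree}
Suppose that every cut has capacity at least $2\log L$, where $L\geq(nt)^{1-1/n}$. Then, for $1\leq s\leq t$,
\[
\sum_{g:\,s(g)=s}e^{-\cE(g)}\leq\Big(\frac{5nt}{s^{1/n}L}\Big)^s .
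\]
\end{lemma}

\begin{proof}
For a spanning tree $T$ let $\cE_T(g)=\sum_{uv\in T}|g_u^{-1}g_v|$. The packing gives a probability vector $(y_T)$ such that
$\cE\geq\frac n{n-1}(\log L)\sum_Ty_T\cE_T$.
Choose $\theta\in(0,1]$ with $L^\theta=(ns)^{1-1/n}$. We apply this bound to $\theta\cE$ and Lemma \ref{lem:cut} to $(1-\theta)\cE$. By convexity, for $s(g)=s$,
\[
e^{-\cE(g)}\leq L^{-(1-\theta)s}\sum_Ty_T\,(ns)^{-\cE_T(g)} .
\]
Fix a set $I$ of $s$ points and sum over all configurations with values in $\cS_I$. The increments $g_u^{-1}g_v$ along a tree are free variables, so
\[
\sum_g(ns)^{-\cE_T(g)}=\Big(\sum_{\sigma\in\cS_s}(ns)^{-|\sigma|}\Big)^{n-1}
=\prod_{j<s}\Big(1+\frac j{ns}\Big)^{n-1}\leq e^{s/2}.
\]
There are at most $(et/s)^s$ choices of $I$, and $e^{3/2}<5$.
\end{proof}

\section{Main result: the number of copies and a flow problem}\label{sec:main}

\subsection{A bound for all graphs and all dimensions}

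The function $\phi_\Gamma^2$ equals $e^{-\cE}$ for the network $\Gamma$ with capacities $2\log D_e$. Lemma \ref{lem:tree} therefore bounds $\sum_{s(g)=s}\phi_\Gamma(g)^2$, the sum being over $G_1$, with
\begin{equation}\label{eq:par}
n=k,\qquad L=\Lambda .
\end{equation}

For the Page ensemble, take two new vertices and join each of them to every party $v$ by a bond of capacity $\log n_v$. By \eqref{eq:phi0}, $\phi_0(g)^2$ is at most the sum of $e^{-\cE}$ over the extensions of $g$ to this network which have the same support. A cut separating the two new vertices has capacity $\sum_v\log n_v$. Any other cut contains both bonds of some party. So the lemma bounds $\sum_{s(g)=s}\phi_0(g)^2$ with
\begin{equation}\label{eq:par0}
n=k+2,\qquad L=n_{\min}:=\min_vn_v .
\end{equation}

\begin{theorem}\label{thm:bound}
For every connected graph with $k\geq2$ vertices, all bond dimensions $D_e\geq2$ and all $t$,
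\[
\Delta_t\leq\frac{30\,kt}{\Lambda}.
\]
More precisely,
\begin{equation}\label{eq:two}
\tfrac12\|M_\Gamma-1\|_1\leq\frac{10kt}\Lambda,\qquad
\tfrac12\|M_0-1\|_1\leq\frac{20kt}{n_{\min}},
\end{equation}
and the second inequality holds for arbitrary local dimensions $n_v\geq2$.
\end{theorem}

\begin{proof}
In either case put $x=5nt/L$. No support has size one. If $x\leq1/2$, Lemma \ref{lem:tree} applies and gives
\[
\|M-1\|_1^2\leq\|M-1\|_2^2\leq\sum_{s\geq2}x^s\leq2x^2 .
\]
If $x>1/2$, we use $\|M-1\|_1\leq2$. In both cases $\frac12\|M-1\|_1\leq2x$, which proves \eqref{eq:two} because $k+2\leq2k$. The first claim follows from Lemma \ref{lem:alg} and $n_{\min}\geq\Lambda$.
\end{proof}

\subsection{The critical window}

We now fix the graph and let $N\to\infty$ with $t/N^\lambda\to c>0$. The factor $s^{1/n}$ in Lemma \ref{lem:tree}, which has not yet been used, makes the series converge for every value of $c$. We shall see that only simple configurations survive, and we begin by describing the elements which they generate.

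For a real vector $p=(p_S)$ indexed by the cuts, put
\[
X_p=\frac ct\sum_{i<j}\sum_Sp_S\,(ij)_S,\qquad
\xi_p=\frac c{\sqrt2}\sum_Sp_S\,\zeta_S ,
\]
where the $\zeta_S$ are independent standard Gaussian variables. Let $X_p^{[a]}$ be the part of the expansion of $X_p^a$ in which the $a$ pairs of indices are disjoint. Let $h_{p,a}(\xi_p)$ be the $a$-th Wick power of $\xi_p$, that is, the monic Hermite polynomial for its variance. Then
\begin{equation}\label{eq:wick}
\sum_{a\geq0}\frac{h_{p,a}(\xi_p)}{a!}=\exp\big(\xi_p-\tfrac12\E\xi_p^2\big)\quad\text{in }L^2 .
\end{equation}
For a single cut, the next lemma is contained in Kerov's central limit theorem \cite{Ke}. The counting argument is of the kind used by Hora \cite{Ho}.

\begin{lemma}\label{lem:clt}
As $t\to\infty$, one has $\|X_p^{[a]}-h_{p,a}(X_p)\|_2\to0$. For real polynomials $P,Q$ and vectors $p,q$,
\[
\|P(X_p)-Q(X_q)\|_1\longrightarrow\E\,|P(\xi_p)-Q(\xi_q)| .
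\]
\end{lemma}

\begin{proof}
Expand the trace of a product of factors of the form $X_p^{[a]}$ or $X_q^{[a]}$, with $r$ transpositions in all. Each term has a prefactor $(c/t)^r$, and it contributes only if its product is the identity at every vertex. At a given vertex, an index which occurs in exactly one transposition is moved by the product. So every index used occurs at least twice. Terms with fewer than $r$ distinct indices are negligible. In the remaining terms each index occurs exactly twice, and the pairs form the edges of disjoint cycles.

By the same observation, a vertex sees either all the edges of such a cycle or none, so these edges carry the same cut. If the cycle has length $l$, any $l-1$ of its transpositions multiply to an $l$-cycle. The full product can thus be trivial only for $l=2$. The limit is therefore a sum over pairings of the $r$ transpositions with no pair inside one factor. A pair with weight vectors $p$ and $q$ contributes $\frac{c^2}2\sum_Sp_Sq_S=\E\xi_p\xi_q$. This is the diagram formula for moments of Wick powers \cite{Ja}. All mixed moments of the $X_p^{[a]},X_q^{[a]}$ consequently tend to those of the $h_{p,a}(\xi_p),h_{q,a}(\xi_q)$. Expanding the square gives the first claim.

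In particular the spectral law of $X_p$ converges, with all moments, to the law of $\xi_p$. Hence $\|f(X_p)\|_r\to\|f(\xi_p)\|_r$ for finite $r$ and continuous $f$ of polynomial growth. Polynomials are dense in $L^r$ of a Gaussian measure. By H\"older's inequality, the convergence of mixed moments extends to $f(X_p)$ and $\tilde f(X_q)$ for bounded continuous real $f,\tilde f$. Their difference is self-adjoint and uniformly bounded, so its $L^1$ norm converges too. Approximating $P$ and $Q$ in $L^1$ by such functions proves the second claim.
\end{proof}

\begin{theorem}\label{thm:profile}
Fix a connected graph with at least two vertices and bond dimensions $D_e=d_eN$. If $N\to\infty$ and $t/N^\lambda\to c\in[0,\infty)$, then
\[
\Delta_t\longrightarrow\erf\Big(\frac{c\sqrt\kappa}4\Big),\qquad
\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-u^2}du .
\]
If $\kappa>0$ and $t/N^\lambda\to\infty$, then $\Delta_t\to1$.
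\end{theorem}

\begin{proof}
The case $c=0$ is covered by Theorem \ref{thm:bound}, and the last assertion follows from the first by monotonicity in $t$. Let $c>0$ and put
\[
p_S=\lim_NN^\lambda\prod_{e\in\partial S}D_e^{-1},\qquad
q_S=\lim_NN^\lambda\Big(\frac1{n_S}+\frac1{n_{S^c}}\Big).
\]
Both vanish unless $|\partial S|=\lambda$. In that case $q_S$ is $p_S$ times the number of bare sides, because a bond inside $S$ contributes a further factor $D_e^2$ to $n_S$. Hence $\sum_S(p_S-q_S)^2=\kappa$.

We first show that, for a fixed $g\in G_1$ with $s=s(g)$,
\begin{equation}\label{eq:fixed}
N^{s\lambda/2}\big(\phi_\Gamma(g),\phi_0(g)\big)\longrightarrow
\begin{cases}
\big(\prod_lp_{S_l},\prod_lq_{S_l}\big)&\text{if }g=\prod_l(i_lj_l)_{S_l}\text{ is simple},\\
(0,0)&\text{otherwise.}
\end{cases}
\end{equation}
For $\phi_\Gamma$ this follows from \eqref{eq:phi} and Lemma \ref{lem:cut} with unit capacities. For $\phi_0$, regard $(g,\pi)$ in \eqref{eq:phi0} as a configuration on a star whose centre carries $\pi$. The ray to $v$ has capacity equal to the degree of $v$ in $\Gamma$, loops counted twice, and this is at least $\lambda$. By Lemma \ref{lem:cut}, a term is $o(N^{-s\lambda/2})$ unless $(g,\pi)$ is simple. This requires that $g$ be simple and that $\pi$ be a product of some of its transpositions. The sum over such $\pi$ equals $\prod_l(1/n_{S_l}+1/n_{S_l^c})$, and \eqref{eq:fixed} follows.

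Since $t=O(N^\lambda)$, the hypothesis of Lemma \ref{lem:tree} holds for large $N$ with both \eqref{eq:par} and \eqref{eq:par0}. There is thus a constant $C$ such that, for large $N$ and all $s\geq1$,
\[
\sum_{s(g)=s}\phi(g)^2\leq\big(Cs^{-1/(k+2)}\big)^s,\qquad\phi\in\{\phi_\Gamma,\phi_0\}.
\]
The right-hand side is summable. For fixed $s$ there are $O(N^{s\lambda})$ configurations with $s(g)=s$, and they form boundedly many classes under relabelling of the copies. The coefficient of a simple configuration with $a$ pairs in $X_p^{[a]}/a!$ is $(c/t)^a\prod_lp_{S_l}$. Together with \eqref{eq:fixed}, these facts give
\[
\lim_{A\to\infty}\limsup_{N\to\infty}\Big\|M_\Gamma-\sum_{a\leq A}\frac{X_p^{[a]}}{a!}\Big\|_2=0,
\]
and the same statement for $M_0$ and $q$. By Lemma \ref{lem:alg}, Lemma \ref{lem:clt} and \eqref{eq:wick},
\[
\Delta_t\longrightarrow\tfrac12\,\E\big|e^{\xi_p-\E\xi_p^2/2}-e^{\xi_q-\E\xi_q^2/2}\big| .
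\]
This is the total variation distance between Gaussian vectors with identity covariance and means $cp/\sqrt2$ and $cq/\sqrt2$. For means at distance $m$ it equals $\erf(m/(2\sqrt2))$, and here $m=c\sqrt{\kappa/2}$.
\end{proof}

\section{Applications and extensions}\label{sec:appl}

\subsection{Chains, cycles, stars and complete graphs}

In these examples all $d_e=1$. A chain of $k$ vertices with a loop at each end has $\lambda=1$ and $\kappa=k-1$. A cycle of length $k\geq4$ has $\lambda=2$. Of its $\binom k2$ minimum cuts, $k$ are hidden, so for $t\sim cN^2$
\[
\Delta_t\longrightarrow\erf\Big(\frac c4\sqrt{k(k-3)/2}\Big).
\]
Taking $c$ small shows that the factor $k$ in Theorem \ref{thm:bound} has the right order.

A star with $m\geq2$ rays has $\lambda=1$ and $\kappa=0$. The unitaries at the leaves can be absorbed in the centre, so the ensemble coincides with that of two vertices joined by $m$ bonds. Its threshold is therefore $N^m$. This shows that the restriction $\kappa>0$ cannot be dropped.

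Theorem \ref{thm:bound} does not require large bonds. On the complete graph with a single pair of qubits on each bond, it gives $\Delta_t\leq30kt/2^{k-1}$. The design order is exponential in $k$, although any two parties share only one ebit.

\subsection{The entanglement cost of a design}

No other use of the same bonds does much better. This follows from the standard collective estimator of purity; compare \cite{BOW}.

\begin{proposition}\label{prop:test}
If the marginal on a cut $S$ satisfies $\Tr\rho_S^2\geq p$ for every state of an ensemble, then
\[
\Delta_t\geq1-\frac{104}{tp}-\frac4p\Big(\frac1{n_S}+\frac1{n_{S^c}}\Big).
\]
\end{proposition}

\begin{proof}
We may assume $tp\geq104$. Measure $\binom t2^{-1}\sum_{i<j}R((ij)_S)$ and compare the outcome with $p/2$. For a state of purity $P$ the mean is $P$. Only equal or overlapping pairs contribute to the variance, which is at most $4/t^2+4\Tr\rho_S^3/t\leq4/t^2+4P^{3/2}/t$. By Chebyshev's inequality, the test errs with probability at most $32/(tp)$ if $P\geq p$, and at most $72/(tp)$ if $P\leq p/4$. In the Page ensemble $\E P\leq1/n_S+1/n_{S^c}$, and Markov's inequality bounds the probability that $P>p/4$.
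\end{proof}

Any pure state prepared from the bonds by local operations and classical communication has Schmidt rank at most $\Lambda$ across a minimizing cut. If both sides have dimension much larger than $\Lambda$, an ensemble of such states is recognized from $O(\Lambda)$ copies. Random graph states attain this limit up to a factor $O(k)$, and they use neither communication nor shared randomness.

\subsection{Arbitrary initial states}

Let $\psi\in\cH$ be any unit vector, with marginals $\rho_B$, and consider the ensemble $(\bigotimes_vU_v)\psi$. There are no spanning trees to use here. Instead we relate $\Delta_t$ to a decoding problem. Each party shuffles its shares of $t$ copies of $\psi$, and one must find which shares belong together. Related problems are quantum colour coding \cite{KK} and classical database alignment \cite{CMK}.

We decode by sequential measurements, as in \cite{GLM}. Gao's union bound \cite{Gao} states that, for orthogonal projections $P_1,\dots,P_r$ and a unit vector $\chi$,
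\begin{equation}\label{eq:gao}
\|P_r\cdots P_1\chi\|^2\geq1-4\sum_j\|(1-P_j)\chi\|^2 .
\end{equation}
We write $H_\alpha(\rho)=(1-\alpha)^{-1}\log\Tr\rho^\alpha$ for the R\'enyi entropy, with natural logarithms.

\begin{theorem}\label{thm:general}
For every $k$-partite pure state $\psi$ and every $t$,
\[
\Delta_t\leq2\sqrt\varepsilon+\frac{20kt}{n_{\min}},\qquad
\varepsilon=\sum_{\Pi}t^{|\Pi|}\Big\langle\psi,\Big(\bigotimes_{B\in\Pi}\rho_B\Big)\psi\Big\rangle ,
\]
where $\Pi$ runs over the partitions of the parties into at least two blocks. In particular,
\begin{equation}\label{eq:renyi}
\Delta_t\leq22\cdot3^{k/3}\,\frac t{\Lambda_\psi},\qquad
\Lambda_\psi=\min_Se^{H_{k+1}(\rho_S)} .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:alg} and \eqref{eq:two}, the first claim reduces to $\|M-1\|_1\leq4\sqrt\varepsilon$. We may assume $4\varepsilon<1$. Let $\chi_g=R(g)\psi^{\otimes t}$ for $g\in G_1$.

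For each tuple $(i_1,\dots,i_k)\in\{1,\dots,t\}^k$, in a fixed order, measure the projection $\ketbra\psi\psi$ on the system formed by the $i_v$-th copy of $W_v$, $v=1,\dots,k$. In the state $\chi_g$, the $t$ true tuples $(g_1(i),\dots,g_k(i))$ pass their tests with certainty. Any other tuple defines a partition $\Pi$, by grouping the shares which come from the same copy of $\psi$. Its marginal is $\bigotimes_{B\in\Pi}\rho_B$, and at most $t^{|\Pi|}$ tuples define the same $\Pi$. By \eqref{eq:gao}, with probability at least $1-4\varepsilon$ the sequence accepts exactly the true tuples. This record determines $g$.

Implement the measurements by an isometry $V$ which keeps the record. Let $f_g$ be the normalized component of $V\chi_g$ with the correct record. The $f_g$ are orthonormal and $\langle f_g,V\chi_g\rangle\geq\sqrt{1-4\varepsilon}$. So the operator $A=\sum_g\ketbra{\chi_g}g$ has trace norm at least $|G_1|\sqrt{1-4\varepsilon}$. Now $A^*A=(\phi(g^{-1}h))_{g,h}$ is the matrix of right multiplication by $M$ on $\C[G_1]$. Hence $\tau(\sqrt M)\geq\sqrt{1-4\varepsilon}$, and
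\[
\|M-1\|_1\leq\|\sqrt M-1\|_2\,\|\sqrt M+1\|_2=2\sqrt{1-\tau(\sqrt M)^2}\leq4\sqrt\varepsilon .
\]

If $\Pi$ has $m\leq k$ blocks, H\"older's inequality for the commuting operators $\rho_B$ gives
\[
\Big\langle\psi,\Big(\bigotimes_B\rho_B\Big)\psi\Big\rangle\leq\prod_B\big(\Tr\rho_B^{m+1}\big)^{1/m}\leq\Lambda_\psi^{-m},
\]
since $H_\alpha$ is non-increasing in $\alpha$. There are at most $m^k/m!\leq3^{km/3}/m!$ such partitions. Put $y=3^{k/3}t/\Lambda_\psi$, which we may assume to be at most one. Then $\varepsilon\leq e^y-1-y\leq y^2$. Finally $n_{\min}\geq\Lambda_\psi$ and $k\leq3^{k/3}$, so $\Delta_t\leq22y$.
\end{proof}

If every marginal is proportional to a projection, as for stabilizer states and products of GHZ states, $\Lambda_\psi$ is the smallest Schmidt rank. For fixed $k$, Proposition \ref{prop:test} shows that this is the order of the threshold, provided both sides of a minimizing cut have dimension much larger than $\Lambda_\psi$.

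For two parties the purity $p$ already suffices. Indeed $\Tr\rho^l\leq p^{l/2}$ for $l\geq2$, so $\|M-1\|_2^2\leq\sum_{s\geq2}(tp)^s$. This fails as soon as there are three parties.

\begin{proposition}
Let $k\geq2$ and $\alpha<k$. There is a sequence of $k$-partite states and of integers $t$ such that $t\max_Se^{-H_\alpha(\rho_S)}\to0$ and $\Delta_t\to1$.
\end{proposition}

\begin{proof}
By monotonicity we may take $\alpha>1$. Choose $\frac k{k-1}<\beta<\frac\alpha{\alpha-1}$. Let $\delta\to0$, $t=\lceil\delta^{-\beta}\rceil$ and
\[
\psi=\sqrt\delta\,\ket0^{\otimes k}+\sqrt{\frac{1-\delta}r}\sum_{i=1}^r\ket i^{\otimes k},
\]
with $r$ so large that $r/t\to\infty$ and $r^{1-\alpha}\leq\delta^\alpha$. Then $\Tr\rho_S^\alpha\leq2\delta^\alpha$, which gives the first limit.

Put $s=\lceil t\delta/2\rceil$. For a set $I$ of $s$ copies, let $Q_I\in\C[G_1]$ be the average of the subgroup $\cS_I^{k-1}$. Let $Q$ be the supremum of these projections. Then
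\[
\tau(Q)\leq\binom ts(s!)^{1-k}\leq\Big(\frac{e^kt}{s^k}\Big)^s\longrightarrow0,
\]
because $t^{k-1}\delta^k\to\infty$. By \eqref{eq:two}, $\tau(M_0Q)\to0$. On the other hand, the component of $\psi^{\otimes t}$ with at least $s$ copies of $\ket0^{\otimes k}$ lies in the range of $R(Q)$. Its norm tends to one since $t\delta\to\infty$. So $\tau(MQ)\to1$.
\end{proof}

\subsection{Circuits of random gates}

Let $W$ be a random unitary on a space $\cH$ of dimension $D$. An {\sl algorithm} with $t$ calls applies $W$ to one register $t$ times. Between calls it performs arbitrary operations on this register and an ancilla. It has no access to the inverse or to a controlled version of $W$. Let $\Delta_t(W)$ be the supremum, over algorithms, of the trace distance $\frac12\tn{\cdot}$ between the average final states for $W$ and for a Haar unitary. This operational notion is the one studied in \cite{MH,CSBH}. By purification, we may assume that the algorithm starts from a unit vector and applies a unitary $V_j$ before the $j$-th call.

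We need two standard facts. The first expresses causality \cite{CDP}. Write $\ket W=\sum_{x,y}W_{yx}\ket x\ket y\in\cX\otimes\cY$, where $\cX$ and $\cY$ are the input and output spaces. The state after $j$ calls is $K_j\ket W^{\otimes j}$, where $K_0$ is the initial vector and
\[
K_j(\chi\otimes\ket x\ket y)=(\ketbra yx\otimes1)V_jK_{j-1}\chi .
\]
It follows that $K_j^*K_j=T_j\otimes1_{\cY_j}$, with $T_j\geq0$ and $\Tr_{\cX_j}T_j=K_{j-1}^*K_{j-1}$. Put $\omega_j(Z)=D^{-j}\Tr(K_jZK_j^*)$, and let $\tr_j$ be the normalized partial trace over $\cY_j$. Then
\begin{equation}\label{eq:causal}
\tr_jZ\leq Z'\otimes1_{\cX_j}\quad\Longrightarrow\quad\omega_j(Z)\leq\omega_{j-1}(Z').
\end{equation}
The same implication holds with equalities, for arbitrary operators.

The second fact compares Haar and Ginibre matrices, as in \cite{SHH}. Let $U$ be a Haar unitary of size $n\geq t^2$, and let $\tilde U$ have independent centred complex Gaussian entries of variance $1/n$. Denote by $\Sigma_j$ the sum of all permutations of $j$ copies of $\cX\otimes\cY$. The Wick and Weingarten formulas \cite{CS} give
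\[
\E\ketbra{\tilde U}{\tilde U}^{\otimes t}=n^{-t}\Sigma_t
=\Big(\sum_{\sigma\in\cS_t}n^{-|\sigma|}\sigma_{\cX}\Big)\E\ketbra UU^{\otimes t}.
\]
The two factors on the right commute. The first is self-adjoint and differs from $1$ in norm by at most $\prod_{j<t}(1+j/n)-1\leq t^2/n$. The average final state is a completely positive function of the moment of each independent gate. So if $k$ gates of size at least $n$ are replaced by Ginibre matrices, the final state $\varrho$ becomes an unnormalized $\tilde\varrho$ with
\begin{equation}\label{eq:gin}
(1-\eta)^k\varrho\leq\tilde\varrho\leq(1+\eta)^k\varrho,\qquad\eta=t^2/n .
\end{equation}
In particular $\tn{\tilde\varrho-\varrho}\leq(1+\eta)^k-1$. For a single gate on all of $\cH$ we write $\varrho_0$ and $\tilde\varrho_0=D^{-t}K_t\Sigma_tK_t^*$.

\begin{theorem}\label{thm:glue}
Let $U_{AB}$ and $U_{BC}$ be independent Haar unitaries, where the systems $A,B,C$ have dimensions $n_A,n_B,n_C\geq N$. Then
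\[
\Delta_t(U_{BC}U_{AB})\leq\frac{4t}N .
\]
\end{theorem}

\begin{proof}
We may assume $\eta=t^2/N^2\leq1/16$. The free legs of the first gate form the space $\mathcal L=\cX_A\otimes\cX_B\otimes\cY_A$. Those of the second form $\cX_C\otimes\cY_B\otimes\cY_C$. Wick's formula and contraction of the common wire give
\[
\tilde\varrho=D^{-t}K_t\Sigma_tF_tK_t^*,\qquad F_j=\sum_{\sigma\in\cS_j}n_B^{-|\sigma|}\sigma_{\mathcal L}.
\]
The operator $F_j$ is self-adjoint and commutes with $\Sigma_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\tn{\tilde\varrho-\tilde\varrho_0}^2\leq\omega_t(\Sigma_t)\;\omega_t\big(\Sigma_t(F_t-1)^2\big).
\end{equation}
Taking traces in \eqref{eq:gin} gives $\omega_t(\Sigma_t)\leq1+\eta$ and $\omega_t(\Sigma_tF_t)\geq1-2\eta$. It remains to bound $\omega_t(Z_t)$, where $Z_j=\Sigma_jF_j^2\geq0$. We do this one call at a time.

Let $J=\sum_{i<j}(ij)_{\mathcal L}$ and $J'=\sum_{i<j}(ij)_{\cX\otimes\cY}$. The factorization of Jucys \cite{Ju} reads $F_j=F_{j-1}(1+J/n_B)$ and $\Sigma_j=\Sigma_{j-1}(1+J')$. Since $J$ commutes with $F_{j-1}$ and $\Sigma_{j-1}$,
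\[
\tr_jZ_j=ZQ,\qquad Z=Z_{j-1}\otimes1_{\cX_j},\qquad Q=\tr_j\big[(1+J/n_B)^2(1+J')\big].
\]
Suppose a permutation moves the $j$-th copy of a space of dimension $n$. Its normalized partial trace over that copy is then $1/n$ times a unitary. We use this on $\cY_A$ for the transpositions in $J$ and the three-cycles in $J^2$. We use it on $\cY_B\otimes\cY_C$ for all terms containing $J'$. With $u=j-1\leq N$ we obtain
\[
\|Q\|\leq1+\frac{2u}{n_An_B}+\frac u{n_B^2}+\frac{u^2}{n_An_B^2}+\frac u{n_Bn_C}\Big(1+\frac u{n_B}\Big)^2\leq1+\frac{8u}{N^2}.
\]

The operator $ZQ$ is self-adjoint. Hence $Q$ preserves $\ker Z$ and acts on the quotient as a self-adjoint operator for the scalar product $\langle\cdot,Z\,\cdot\rangle$. Its eigenvalues there are eigenvalues of $Q$, so $ZQ\leq\|Q\|Z$. This is Reid's inequality \cite{Re}. Iterating \eqref{eq:causal} gives $\omega_t(Z_t)\leq e^{4\eta}\leq1+5\eta$.

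The right-hand side of \eqref{eq:cs} is therefore at most $10\eta(1+\eta)$. Returning to Haar gates by \eqref{eq:gin},
\[
\tn{\varrho-\varrho_0}\leq\sqrt{10\eta(1+\eta)}+4\eta\leq5\sqrt\eta .\qedhere
\]
\end{proof}

Now let $W=U_k\cdots U_1$ be a circuit of independent Haar gates, each acting on a set of qudits of dimension $N$, with every qudit used. Its graph $\Gamma$ has the gates as vertices. Two gates are joined by one bond for each qudit on which they act consecutively.

\begin{corollary}
If the graph of the circuit is connected, then $\Delta_t(W)\leq4(k-1)t/N$.
\end{corollary}

\begin{proof}
Choose a bond between gates $u<v$ with $v-u$ minimal. The gates between them share no qudit with $U_u$, so $U_u$ can be moved next to $U_v$. Replace $U_vU_u$ by a Haar gate on the union of their qudits. If one set of qudits contains the other, the law is unchanged. Otherwise condition on the other gates and regard them as part of the algorithm. By Theorem \ref{thm:glue} the replacement costs at most $4t/N$. The new circuit is connected and has $k-1$ gates, and we conclude by induction.
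\end{proof}

When every gate has enough outputs of its own, the maximal flow reappears and the distance can be computed.

\begin{theorem}\label{thm:circuit}
Suppose that the graph of the circuit is connected, with $k\geq2$ vertices, edge connectivity $\lambda$ and $\nu$ minimum cuts. Suppose that each gate is the last to act on at least $\ell\geq1$ qudits. Then
\[
\Big|\Delta_t(W)-\tfrac12\|M_\Gamma-1\|_1\Big|\leq\frac{4kt^2}{N^\ell}.
\]
If the architecture is fixed, $\ell>2\lambda$, $N\to\infty$ and $t/N^\lambda\to c<\infty$, then
$\Delta_t(W)\to\erf(c\sqrt\nu/4)$.
\end{theorem}

\begin{proof}
Put $\eta=t^2/N^\ell$. We may assume $k\eta\leq1$. Let $G$ act by a representation $R$ in which $g_v$ permutes the copies of the free input and output legs of gate $v$. By Wick's formula and \eqref{eq:phi},
\[
\tilde\varrho=D^{-t}K_tR(\Sigma M_\Gamma)K_t^*,\qquad\tilde\varrho_0=D^{-t}K_tR(\Sigma)K_t^* .
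\]
As in \cite{MH}, we restrict to distinct outputs. Let $P_j$ project onto the basis vectors in which, for every gate, the free outputs of the first $j$ calls are distinct. For $g\in\cS_j^k$, the operator $\tr_j(P_jR(g))$ vanishes unless every $g_v$ fixes $j$. In that case it is a multiple of $P_{j-1}R(g)\otimes1$. By \eqref{eq:causal},
\[
\omega_t(P_tR(a))=\gamma\,\tau(a),\qquad a\in\C[G],
\]
where $\gamma\geq1-k\eta/2$ is the probability that uniform outputs are distinct.

The projection $P_t$ commutes with $R(G)$. Inserting it in $\tilde\varrho$ or $\tilde\varrho_0$ removes a positive operator and leaves trace $\gamma$. Call the results $\varrho'$ and $\varrho_0'$. From \eqref{eq:gin} and $(1+\eta)^k\leq1+2k\eta$ we get
\[
\tn{\varrho-\varrho'}\leq\tfrac92k\eta,\qquad\tn{\varrho_0-\varrho_0'}\leq\tfrac32k\eta .
\]
With $a=\Sigma(M_\Gamma-1)$,
\[
\tn{\varrho'-\varrho_0'}\leq\omega_t\big(P_tR(|a|)\big)=\gamma\|M_\Gamma-1\|_1 .
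\]
Equality holds for the algorithm which feeds $\ket0$ to every call and keeps the outputs. Indeed, $K_t$ then restricts operators to a subspace invariant under $P_t$ and $R(G)$, and this preserves absolute values. The first claim follows.

For the second, add a loop at every vertex of $\Gamma$. This leaves $M_\Gamma$ unchanged and makes all $\nu$ minimum cuts visible. For the new graph $\|M_0-1\|_1\to0$ by \eqref{eq:two}. Theorem \ref{thm:profile} thus gives $\frac12\|M_\Gamma-1\|_1\to\erf(c\sqrt\nu/4)$.
\end{proof}

For two gates which overlap in one qudit and each act on three more, the limit is $\erf(c/4)$ when $t\sim cN$. So Theorem \ref{thm:glue} is optimal up to its numerical constant.

\section{Concluding remarks}\label{sec:concl}

The flow problem which determines the entanglement of a random graph state also determines how long this entanglement can go unnoticed. For a fixed graph with a visible minimum cut, no experiment on $o(N^\lambda)$ copies separates the state from the Page ensemble. At the scale $N^\lambda$ the problem becomes a Gaussian shift, with one coordinate for each visible cut. The same description holds for circuits whose gates have sufficiently many free outputs, and there adaptivity gives no asymptotic advantage.

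Three questions remain open. The first is to locate the threshold when all minimum cuts are hidden, as for the triangle. The number of copies then exceeds the dimension of a vertex, and the two ensembles can no longer be compared separately with the identity of the group algebra. The second is to decide whether the order $k+1$ in \eqref{eq:renyi} can be lowered to $k$, as it can for two parties. The third is to find the sharp thresholds for circuits without the condition $\ell>2\lambda$, or when the algorithm may also call the inverse.

\end{document}
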